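\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\g}{\mathsf{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Groups Without a Group Assumption --- What Homomorphism Autoencoders Learn from Long Rollouts in Measure-Preserving Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should an internal model of the world be a group representation? The existing guarantee for the Homomorphism Autoencoder (HAE) assumes that a compact group acts on the world, that observations determine the state, and that zero loss is attainable. We show that long rollouts produce group structure without these assumptions. The world may be stochastic and partially observed. We require that actions are i.i.d.\ and that each action preserves the initial distribution of the state. We study the population squared reconstruction loss at a fixed latent dimension, with unconstrained transition matrices, as the horizon tends to infinity.

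For Lipschitz decoders with a penalty on the latent norm, the optimal loss converges to the best loss of models whose matrices lie in a compact group. In every dimension where this limit strictly improves, near-optimal matrices become orthogonal, along subsequences and in suitable bases. They then define a homomorphism on a compact group canonically attached to the world, modulo latent symmetries that the decoder cannot see. These symmetries can be unavoidable. For linear decoders they are absent: in such dimensions the matrices converge to a group representation, and the encoder to the posterior mean of an exactly equivariant feature. The limiting loss for linear decoders is given, in every dimension, by a knapsack problem over irreducible representations.
\end{abstract}

\section{Introduction}

An animal that closes its eyes and keeps moving can still anticipate part of what it will see on opening them. Some of its knowledge decays, because the world is noisy or sensitive to small errors. Other knowledge, such as its heading relative to a landmark, can in principle be updated from motor signals for as long as it moves. We ask what an agent learns when it is trained to make such predictions with a small memory.

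Symmetry-based representation learning proposes that the agent should represent its actions by the matrices of a group representation \citep{higgins}. The Homomorphism Autoencoder (HAE) of \citet{keurti} learns such matrices without being told the group. It encodes one observation, multiplies the code by one learned matrix per action, and decodes the result. Its authors prove that minimizers of a two-step loss are group representations. Their proof assumes a compact group acting on the world, noiseless injective observations, actions that cover the group, and enough capacity to reach zero loss. They leave open the cases of stochastic observations and of actions close to the identity.

Once the loss cannot vanish, there is no exact identity from which to derive the homomorphism property. The best model might shrink its state, use non-normal matrices, or spend leftover dimensions on a fragment of a representation. It might also tune all of these to the training horizon. Moreover, a general environment has no given group to represent.

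We show that for long horizons the group structure is a consequence of predicting well. Throughout, actions are i.i.d., every action preserves the initial state distribution, the latent dimension is fixed, and the population squared loss is averaged over a horizon that tends to infinity. Our contributions are the following.
\begin{itemize}
\item For Lipschitz decoders and a penalty on the latent norm, unconstrained matrices do no better in the limit than matrices from a compact group. In each dimension where the limiting loss strictly improves, near-optimal matrices become a homomorphism modulo symmetries of the decoder, along subsequences and after a change of basis (Theorem~\ref{thm:nonlinear}).
\item For linear decoders we compute the limiting loss in every dimension. In the dimensions where it strictly improves, we identify the limits of the encoder, the decoder and the matrices in the same sense. The matrices form an orthogonal representation (Theorem~\ref{thm:linear}).
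\item As their dimension grows, these linear group models match every non-linear world model of fixed dimension whose predictions depend stably on its initial code (Proposition~\ref{prop:stable}).
\item Examples show that the decoder symmetries cannot be removed, that no fixed horizon suffices for all worlds, and that preservation of the state distribution cannot be dropped (Proposition~\ref{prop:examples}).
\end{itemize}

\paragraph{Related Work.}
\citet{caselles}, \citet{quessard}, \citet{keurti} and \citet{dangnhu} learn group-structured representations from transitions, assuming that a group acts on the environment. The closest result on limited capacity is due to \citet{koyama}. They show that, among autoencoders that are already equivariant, the reconstruction loss selects the dominant irreducible components. Our selection rule for linear decoders is of this kind. The new point is that models which are not equivariant cannot beat it, and that near-optimal ones converge to it. \citet{marchetti} derive Fourier features from invariance under a given finite group, and \citet{shikder} describe the blocks of linear memories that track a given group. \citet{klindt} and \citet{zhang} prove identifiability of world models with Gaussian latent states.

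The compact group that we attach to a world is classical. It comes from the splitting of a dynamical system into an almost periodic and a weakly mixing part \citep{koopman,deleeuw,mackey}. For autonomous systems the group is abelian, and its role in long delay embeddings and long-term forecasting is known \citep{das,lange}. Our theorems concern non-commuting actions and a fixed budget of dimensions, with a model that may change arbitrarily with the horizon.

The proofs use two further classical tools. One is the structure of idempotent measures on semigroups \citep{hognas}. The other is realization theory through Hankel operators \citep{ho,carlyle}; see \citet{chen} for a recent computation of Hankel ranks from irreducible components. The inverse theorem of \citet{gowers} and the bounds of \citet{moore} are related in spirit. They concern norm-constrained approximate representations of a given finite group under the uniform distribution.

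\section{Background}\label{sec:background}

\subsection{Stochastic and Partially Observed Worlds}

World states, observations and actions lie in standard Borel spaces $W$, $O$ and $\cA$. Actions are labels without algebraic structure. Action $a_t$ moves the state from $w_{t-1}$ to $w_t\sim P_{a_t}(w_{t-1},\cdot)$, where $P$ is a Markov kernel, jointly measurable in the action and the state. Given all states and actions, observations $o_t\sim b(w_t,\cdot)$ are drawn independently from an arbitrary kernel $b$. The agent predicts a measurable target $y(o_t)\in\RR^m$ with $\|y\|\le1$, for instance the rescaled image.

\begin{assum}[Random actions preserve the state distribution]\label{ass}
The actions $a_1,a_2,\dots$ are i.i.d.\ with law $\mu$, and each is drawn independently of the past. The law $\pi$ of $w_0$ satisfies $\pi P_a=\pi$ for all $a$.
\end{assum}

This assumption is in force everywhere except in Proposition~\ref{prop:examples}(c). It covers compact group actions started from an invariant measure, and volume-preserving dynamics, chaotic or not, on spaces of finite volume. It also covers random mixtures of such maps, which model motor noise, and stationary distractors. The noise need not be small, and $\mu$ need not cover any particular set.

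\subsection{The Compact Group of a World}\label{sec:group}

Each $P_a$ is a contraction of the real Hilbert space $L^2(\pi)$, through $P_af(w)=\int f(w')P_a(w,dw')$. Call a finite-dimensional subspace \emph{rigid} if almost every $P_a$ maps it isometrically onto itself. Let $H_c$ be the closed span of the rigid subspaces, and put
\[
\g(a)=P_a^*|_{H_c},\qquad \g(a_{1:t})=\g(a_t)\cdots\g(a_1).
\]
The support of the law of $\g(a)$ generates a compact metrizable group $G$, which we call the \emph{group of the world}. Here and below, ``generates'' refers to the closed subgroup generated. There is a function $\kappa$ of the state such that
\[
\kappa(w_t)=\g(a_t)\,\kappa(w_{t-1})\quad\text{almost surely},
\]
and every factor of the world on which actions act through a compact group is a function of $\kappa$ (Lemma~\ref{lem:group}).

Suppose, as in \citet{keurti}, that a compact Lie group acts continuously on a compact manifold $W$, and that the support of $\mu$ generates this group. Then $G$ is its quotient by the elements that act trivially on $L^2(\pi)$. For a connected group, any neighbourhood of the identity is a generating set.

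Let $\bar y(w)=\int y(o)\,b(w,do)$, and let $\bar y_c$ be the coordinatewise projection of $\bar y$ on $H_c$. Define
\[
\Phi_o(g)=\EE\big[(g^{-1}\bar y_c)(w_0)\mid o_0=o\big]\in\RR^m .
\]
This is the prediction supplied by the group part of the world, after seeing $o$ and performing actions with product $g$. Integrals $dg$ refer to the Haar probability measure. We set
\[
\ell_0=\EE\|y(o_0)\|^2,\qquad \ell_*=\ell_0-\int_G\EE\|\Phi_{o_0}(g)\|^2dg .
\]

\section{Approach and Setup}

\subsection{The Agent Predicts along Random Rollouts}

A \emph{model of dimension $D$} has three measurable components: an encoder $h:O\to\RR^D$ with $\EE\|h(o_0)\|^2<\infty$, a bounded map $\rho:\cA\to\RR^{D\times D}$, and a decoder $d:\RR^D\to\RR^m$. The bound on $\rho$ is arbitrary and may differ between models. The matrices need not be invertible. As in the HAE, the latent state is
\[
z_t=\rho(a_{1:t})\,h(o_0),\qquad \rho(a_{1:t})=\rho(a_t)\cdots\rho(a_1).
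\]
\textbf{The $N$-step reconstruction loss} is
\[
\cL_N(\rho,h,d)=\frac1N\sum_{t=1}^N\EE\|y(o_t)-d(z_t)\|^2=\EE\|y(o_\tau)-d(z_\tau)\|^2,
\]
where $\tau$ is uniform on $\{1,\dots,N\}$ and independent of everything else. A sequence of models, one for each $N$, is \emph{asymptotically optimal} if its objective exceeds the infimum over the model class by $o(1)$.

\subsection{Two Classes of Decoders}

Some restriction on the decoder is needed. Otherwise a linear recursion can write a sequence of discrete actions into the digits of one coordinate and leave all prediction to the decoder.

\textbf{Non-linear models} have a $1$-Lipschitz decoder with values in the unit ball. For a fixed $\lambda>0$ they are trained on
\[
\cL^\lambda_N=\cL_N+\lambda\,\EE\|z_\tau\|^2 .
\]
By rescaling the latent space, this amounts to allowing every Lipschitz constant and penalizing $\Lip(d)^2\,\EE\|z_\tau\|^2$.

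\textbf{Linear models} have a linear decoder and an arbitrary encoder. They are trained on $\cL_N$ alone.

\section{Long Rollouts Force a Group Structure}\label{sec:nonlinear}

Call a model \emph{compact} if $\rho$ takes its values in a compact subgroup of $GL(D)$. For a fixed compact non-linear model, $\cL_N^\lambda$ converges as $N\to\infty$; see \eqref{eq:compact}. Let $\Lambda(D)$ be the infimum of these limits in dimension $D$. The sequence $\Lambda(D)$ is non-increasing, and $\Lambda(0)$ is the loss of the best constant prediction.

\begin{theorem}[Non-linear decoders]\label{thm:nonlinear}
Under Assumption~\ref{ass}, fix $\lambda>0$ and $D\ge1$, and consider non-linear models of dimension $D$.
\begin{enumerate}
\item[(i)] $\inf\cL^\lambda_N\to\Lambda(D)$ as $N\to\infty$.
\item[(ii)] Let $(\rho_N,h_N,d_N)$ be any models with $\limsup_N\cL_N^\lambda<\Lambda(D-1)$. Every subsequence has a further subsequence, and invertible matrices $S_N$, such that
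\[
\dist\big(S_N\rho_N(a)S_N^{-1},\,O(D)\big)\to0\quad\text{in probability for }a\sim\mu .
\]
\item[(iii)] Suppose that $\Lambda(D)<\Lambda(D-1)$ and that the models are asymptotically optimal. Then the choices in (ii) can be made so that the following also holds. There are a closed subgroup $K_1\subset O(D)$, a closed normal subgroup $K_0$ of $K_1$, and a continuous surjective homomorphism $\theta:G\to K_1/K_0$ with
\[
\dist\big(S_N\rho_N(a)S_N^{-1},\,\theta(\g(a))\big)\to0\quad\text{in probability}.
\]
The latent states $S_Nz_\tau$ converge in law, and the support $M$ of the limit is $K_1$-invariant and spans $\RR^D$. The decoders $d_N\circ S_N^{-1}$ converge locally uniformly to a map $\tilde d$, and
\[
\tilde d(kz)=\tilde d(z)\qquad\text{for all }k\in K_0,\ z\in M .
\]
In particular, if $\tilde d$ is injective on $M$, then $K_0$ is trivial and $\theta$ is an orthogonal representation of $G$.
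\end{enumerate}
\end{theorem}

Part (ii) does not depend on how the models were trained. Any models that beat the compact models of lower dimension by a fixed margin must themselves become orthogonal. Part (iii) says that two action sequences with the same product in $G$ act identically in the limit, up to a transformation that changes no prediction. The condition $\Lambda(D)<\Lambda(D-1)$ says that the last latent dimension is useful. A condition of this kind is necessary, since $\rho$ is arbitrary on a coordinate that is never used.

The proof is in Appendix~\ref{app:nonlinear}. Its main difficulty is that the matrices $\rho_N$ may diverge, and may amplify latent coordinates that tend to zero. We choose coordinates in which as many directions as possible have a non-degenerate limit. In these coordinates, the latent state at a random time converges to a stationary state of a random matrix product. The long-run law of that product contains the Haar measure of a compact group as a convolution factor. This exhibits the limiting loss as an average of losses that compact models can approach.

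\section{Linear Decoders Identify the Representation}\label{sec:linear}

The group $G$ acts orthogonally on $\cF=L^2(G;\RR^m)$ by $(R_g\psi)(g')=\psi(g'g)$. The covariance operator
\[
\Gamma=\int_G\EE\big[R_g\Phi_{o_0}\otimes R_g\Phi_{o_0}\big]\,dg
\]
has trace $\ell_0-\ell_*$ and commutes with $R$. Split its eigenspaces with positive eigenvalue into orthogonal irreducible subspaces $Z_j$, with dimensions $n_j$ and eigenvalues $s_j$. Define the knapsack value
\begin{equation}\label{eq:knapsack}
v(D)=\max\Big\{\sum_{j\in\mathcal I}n_js_j\ :\ \sum_{j\in\mathcal I}n_j\le D\Big\}.
\end{equation}
The maximum exists because $\sum_jn_js_j<\infty$.

A finite-dimensional $R$-invariant subspace $Z\subset\cF$ consists of continuous functions. Let $\Pi_Z$ be the orthogonal projection on it, and let $e$ be the identity of $G$. Then $Z$ is the latent space of the linear model
\begin{equation}\label{eq:model}
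\rho_Z(a)=R_{\g(a)}|_Z,\qquad h_Z(o)=\Pi_Z\Phi_o,\qquad d_Z(\psi)=\psi(e).
\end{equation}

\begin{theorem}[Linear decoders]\label{thm:linear}
Under Assumption~\ref{ass}, fix $D\ge1$ and consider linear models of dimension $D$.
\begin{enumerate}
\item[(i)] $\inf\cL_N\to\ell_0-v(D)$ as $N\to\infty$.
\item[(ii)] Let $(\rho_N,h_N,d_N)$ be asymptotically optimal. Every subsequence has a further subsequence with the following property. There are an invariant subspace $Z$ with $\dim Z\le D$ and $\tr(\Pi_Z\Gamma)=v(D)$, and linear maps $S_N:\RR^D\to Z$ and $J_N:Z\to\RR^D$, such that $S_Nh_N\to h_Z$ in $L^2$, $d_NJ_N\to d_Z$, and
\[
\max_{0\le t\le N/3}\EE\big\|S_N\,\rho_N(a_{1:t})\,J_N-\rho_Z(a_{1:t})\big\|^2\to0 .
\]
\item[(iii)] If $v(D)>v(D-1)$, then in (ii) we have $\dim Z=D$, we can take $J_N=S_N^{-1}$, and the maximum can be taken over all $t\le N$.
\item[(iv)] For each finite-dimensional invariant $Z$ there is a map $f_Z:W\to Z$ such that, almost surely,
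\[
f_Z(w_t)=\rho_Z(a_t)\,f_Z(w_{t-1}),\qquad h_Z(o_0)=\EE[f_Z(w_0)\mid o_0].
\]
\end{enumerate}
\end{theorem}

Thus observation noise shrinks the encoder and affects which blocks are selected, but it does not bias the limiting matrices. When observations determine the state, the limiting encoder is itself equivariant. For linear decoders and long horizons, this treats both cases left open by \citet{keurti}. It also covers dimensions too small for exact reconstruction.

The HAE objective has two further terms. Adding any positive multiple of the latent prediction loss $\EE\|h(o_\tau)-z_\tau\|^2$ leaves the infimum over linear models unchanged, as one sees by replacing $(h,d)$ with $(\epsilon h,d/\epsilon)$. Adding the reconstruction error at time $0$, with weight $1/N$, does not change the limit of the infimum. Both terms are non-negative, so Theorem~\ref{thm:linear} also applies to asymptotically optimal sequences for the full objective.

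The proof is in Appendix~\ref{app:linear}. Cutting a rollout at one time factors the prediction through $\RR^D$. The Eckart--Young theorem would bound the gain by the sum of the $D$ largest eigenvalues of $\Gamma$, which allows fragments of blocks. We instead cut at a \emph{random} time. This shows that the part of the prediction which depends only on the total group element also has rank at most $D$. That part is made of whole blocks.

Finally, we compare with world models whose latent transitions are non-linear. Consider predictors $\Psi_{N,a_{1:t}}(\eta_N(o_0))$, with encoders $\eta_N:O\to\RR^D$ and jointly measurable maps $\Psi_{N,a_{1:t}}$ into the unit ball of $\RR^m$. Call the sequence \emph{stable} if $D$ is fixed and
\[
\sup_N\EE\|\eta_N(o_0)\|^2<\infty,\qquad\sup_N\EE\,\Lip(\Psi_{N,a_{1:\tau}})^2<\infty .
\]
This allows any recurrent or attention-based architecture in which errors in the initial code are amplified by a bounded factor.

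\begin{prop}\label{prop:stable}
Under Assumption~\ref{ass}, every stable sequence has $\liminf_N\cL_N\ge\ell_*$. The optimal limiting loss $\ell_0-v(D)$ of linear models decreases to $\ell_*$ as $D\to\infty$.
\end{prop}

The lower bound is a uniform version of the classical loss of memory under weak mixing.

\section{Examples}\label{sec:examples}

All three examples are fully observed, with $o=w$ and a uniform initial state. The proofs are in Appendix~\ref{app:other}.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{A rotating object.} Let $SO(3)$ act on $W=SO(3)$ by left multiplication, let the support of $\mu$ generate $SO(3)$, and let $y(w)=w/\sqrt3\in\RR^{3\times3}$. Then $v(D)=\frac13\min(\lfloor D/3\rfloor,3)$. For $0<\lambda<1/4$ we have $\Lambda(4)<\Lambda(3)$, and for $D=4$ the group $K_0$ in Theorem~\ref{thm:nonlinear}(iii) is never trivial.
\item[(b)] \textbf{A fading distractor.} Let $W=\{\pm1\}^2$ and let $a$ be uniform on $\{\pm1\}$. At each step the first coordinate is multiplied by $a$, and the second is flipped with probability $1/4$. Let $y(w)=(\epsilon w^{(1)},\sqrt{1-\epsilon^2}\,w^{(2)})$, and consider linear models with $D=1$. For fixed $\epsilon\in(0,1)$ and $N\to\infty$, asymptotically optimal models have $\rho(a)\to a$. For fixed $N\ge2$ and $\epsilon\to0$, models within $o(1)$ of the optimum have $\rho(a)\to1/2$.
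\item[(c)] \textbf{Resets.} Let $a_t$ be uniform on $\{\pm1\}$, let $w_t=a_t$ and let $y(w)=w$. No state distribution is preserved by both actions. A two-dimensional model with matrices of rank one has $\cL_N=0$ and $\EE\|z_\tau\|^2=2$. Every compact model, linear or non-linear and of any dimension, has $\lim_N\cL_N\ge1$.
\end{enumerate}
\end{prop}

In (a), five dimensions with a linear decoder do no better than three, although the five largest eigenvalues of $\Gamma$ sum to $5/9$. With a non-linear decoder, four dimensions suffice to track the object by a unit quaternion, whose sign the decoder ignores. No four-dimensional representation of $SO(3)$ does as well. In (b), a short horizon favours a large signal that fades over a small signal that persists.

\section{Discussion}

In a measure-preserving world explored by i.i.d.\ actions, a compact group need not be postulated. It is determined by the world, and long rollouts drive near-optimal models without spare dimensions towards it. With a linear decoder the result is a representation of that group. With a non-linear decoder it is a representation of a compact extension, whose additional elements are invisible in the predictions.

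Our results concern population losses and nearly global minimizers. They say nothing about gradient descent or sample size. They give no rate in $N$, and Proposition~\ref{prop:examples}(b) shows that a rate for the matrices must depend on the world. For non-linear decoders we identify the structure of the transition matrices, but we do not prove equivariance of the encoder. We do not address disentanglement.

Actions that erase information, such as resets or collisions with a wall, generally fall outside Assumption~\ref{ass}. They make a fading memory of recent actions useful. It remains open how an optimal model divides its dimensions between such a memory and a group representation.

\appendix

\section{Background on ergodic theory}

Lemmas~\ref{lem:group}--\ref{lem:mixing} are versions of classical results, and we prove them in the form we need. We write $\omega_K$ for the Haar probability measure of a compact group $K$, and $\Rightarrow$ for convergence in law. For a word $x=a_{1:t}$ we put $P_x=P_{a_1}\cdots P_{a_t}$. We use \emph{strict convexity} in the following form: a random vector in a Hilbert space whose norm never exceeds the norm of its mean equals its mean almost surely.

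\begin{lemma}\label{lem:group}
After discarding a null set of actions, $H_c$ and $H_c^\perp$ are invariant under every $P_a$, the group $G$ is compact and metrizable, and $P_x|_{H_c}=\g(x)^{-1}\in G$. For $f\in H_c$,
\begin{equation}\label{eq:rigid}
f(w_t)=(\g(a_t)^{-1}f)(w_{t-1})\quad\text{almost surely}.
\end{equation}
There is a measurable map $\kappa$ from $W$ to a countable product of finite-dimensional representations of $G$, with $\kappa(w_t)=\g(a_t)\kappa(w_{t-1})$ almost surely.

Suppose that a compact metrizable group acts continuously on a compact metric space $X$, and that $\kappa':W\to X$ satisfies $\kappa'(w_1)=\g'(a_1)\kappa'(w_0)$ almost surely, with $\kappa'$ and $\g'$ measurable. Then $\kappa'$ is almost surely a function of $\kappa$.
\end{lemma}

\begin{proof}
For a contraction, $\|P_af\|=\|f\|$ is equivalent to $P_a^*P_af=f$. Hence a rigid subspace is invariant under both $P_a$ and $P_a^*$ for almost every $a$. Take a maximal orthogonal family of non-zero rigid subspaces $H_i$. It is countable, so we can discard one null set of actions for all $i$. The projection on $(\bigoplus_iH_i)^\perp$ commutes with $P_a$ and $P_a^*$. It therefore maps a rigid subspace to a rigid subspace, which is zero by maximality. Thus $H_c=\bigoplus_iH_i$, and $G$ is a closed subgroup of $\prod_iO(H_i)$. We also discard the null set where $\g(a)\notin G$.

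Given $a_t=a$, both $w_{t-1}$ and $w_t$ have law $\pi$. For $f\in H_c$, the variable $f(w_t)$ then has the same norm as its conditional mean $P_af(w_{t-1})$, so the two are equal. This is \eqref{eq:rigid}. Choose orthonormal bases $(f_{ik})_k$ of $H_i$, and set $\kappa(w)=(\sum_kf_{ik}(w)f_{ik})_i$. Its equivariance follows from \eqref{eq:rigid}.

Almost every $\g'(a)$ lies in the compact subgroup that preserves the law of $\kappa'(w_0)$. By the Peter--Weyl theorem, the $L^2$ space of this law is spanned by finite-dimensional subspaces invariant under that subgroup. Their pullbacks to $W$ are rigid, and so consist of functions of $\kappa$.
\end{proof}

\begin{lemma}\label{lem:equi}
Let $k_1,k_2,\dots$ be i.i.d.\ in a compact metrizable group $K$ generated by the support of their law. Almost surely, $\frac1n\sum_{s=1}^n\delta_{k_s\cdots k_1}$ converges weakly to $\omega_K$.
\end{lemma}

\begin{proof}
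Take an independent $k_0\sim\omega_K$. The Markov chain $k_s\cdots k_1k_0$ is stationary. If $f\in L^2(K)$ satisfies $\EE f(k_1\,\cdot)=f$, strict convexity shows that $f$ is fixed by almost every $k_1$. Its stabilizer is a closed subgroup, hence all of $K$, so $f$ is constant. The chain is therefore ergodic. Apply Birkhoff's theorem to a countable dense subset of $C(K)$, and translate on the right by $k_0^{-1}$.
\end{proof}

\begin{lemma}\label{lem:mixing}
For $f\in H_c^\perp$, the operators $\Sigma_N(f)=\EE[P_{a_{1:\tau}}f\otimes P_{a_{1:\tau}}f]$ tend to zero in norm.
\end{lemma}

\begin{proof}
The map $\Sigma\mapsto\EE P_a\Sigma P_a^*$ is a contraction on the Hilbert--Schmidt operators of $H_c^\perp$, and $\Sigma_N(f)$ is a Ces\`aro mean of its iterates at $f\otimes f$. By the mean ergodic theorem, $\Sigma_N(f)$ converges to a fixed point $\Sigma\succeq0$. Strict convexity gives $P_a\Sigma P_a^*=\Sigma$ for almost every $a$.

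Suppose that the top eigenvalue $s$ of $\Sigma$ is positive, and let $u$ lie in its eigenspace. Then
\[
s\|u\|^2=\langle\Sigma P_a^*u,P_a^*u\rangle\le s\|P_a^*u\|^2\le s\|u\|^2 .
\]
So $P_a^*$ maps this finite-dimensional eigenspace isometrically onto itself, with inverse $P_a$. The eigenspace is rigid and lies in $H_c^\perp$, a contradiction.
\end{proof}

A \emph{predictor} is a measurable function $p(x,o)\in\RR^m$ of a word and an observation. Put $\|p\|_N^2=\EE\|p(a_{1:\tau},o_0)\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$. For a function $\Xi_o(g)$, let $\Xi\circ\g$ be the predictor $\Xi_o(\g(x))$. Let $\|\Xi\|$ be its norm in $L^2(G\times O;\RR^m)$, where $O$ carries the law of $o_0$.

Let $\mathcal T$ be the separable Banach space of continuous maps $G\to L^2(O;\RR^m)$. It contains $\Phi$. By Lemma~\ref{lem:equi},
\begin{equation}\label{eq:norms}
\|\Xi\circ\g\|_N\to\|\Xi\|\qquad\text{for all }\Xi\in\mathcal T .
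\end{equation}

\begin{lemma}\label{lem:reduce}
Let $p_N$ be (a) the predictors of linear models of fixed dimension with bounded $\cL_N$, or (b) a stable sequence, or (c) the predictors of non-linear models of fixed dimension with bounded $\cL_N^\lambda$. Then
\[
\cL_N=\ell_*+\|p_N-\Phi\circ\g\|_N^2+o(1).
\]
\end{lemma}

\begin{proof}
Let $f=\bar y-\bar y_c$ and $e_N(p)=\EE\langle(P_{a_{1:\tau}}f)(w_0),p(a_{1:\tau},o_0)\rangle$. Note that $|e_N(p)|\le\|p\|_N$. For $t\ge1$, the conditional mean of $y(o_t)$ given $(w_0,o_0,a_{1:t})$ is $P_{a_{1:t}}\bar y(w_0)$. Therefore
\[
\cL_N=\ell_0-2\langle p_N,\Phi\circ\g\rangle_N+\|p_N\|_N^2-2e_N(p_N).
\]
By \eqref{eq:norms}, it suffices to show that $e_N(p_N)\to0$.

First let $p(x,o)=\sum_{k=1}^nc_k(x)u_k(o)$ with scalar functions $u_k\in L^2(O)$, which we may take orthonormal. The functions $\bar u_k(w)=\int u_k(o)b(w,do)$ have norm at most $1$. By Cauchy--Schwarz,
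\begin{equation}\label{eq:lowrank}
e_N(p)^2\le\|p\|_N^2\sum_{k,i}\EE\langle P_{a_{1:\tau}}f_i,\bar u_k\rangle^2\le n\,\|p\|_N^2\sum_{i=1}^m\|\Sigma_N(f_i)\|.
\end{equation}
In case (a) we have $n\le D$ and $\|p_N\|_N\le1+\sqrt{\cL_N}$, so Lemma~\ref{lem:mixing} applies.

In case (b), let $C$ bound both suprema in the definition of stability. Round $\eta_N$ to a fixed finite $\delta$-net of the ball of radius $1/\delta$, and replace it by $0$ outside that ball. The resulting predictor $p_N'$ satisfies $\|p_N-p'_N\|_N^2\le C\delta^2+4C\delta^2$. It has the form used in \eqref{eq:lowrank}, with $n$ bounded independently of $N$. Hence $\limsup|e_N(p_N)|\le\sqrt{5C}\,\delta$, for every $\delta>0$.

In case (c), write $h_N=B_N\eta_N$, where $\eta_N$ has at most $D$ coordinates and these are orthonormal in $L^2(O)$. Set $\Psi_{N,x}(\xi)=d_N(\rho_N(x)B_N\xi)$. Since the actions are independent of $o_0$,
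\[
\EE\,\Lip(\Psi_{N,a_{1:\tau}})^2\le\EE\|\rho_N(a_{1:\tau})B_N\|_F^2=\EE\|z_\tau\|^2\le\cL_N^\lambda/\lambda .
\]
So the sequence is stable, and case (b) applies.
\end{proof}

We use the following theorem without proof. The convolution $\nu*\nu'$ is the law of the product of independent elements with laws $\nu$ and $\nu'$.

\begin{fact}[{\citealp[Chapter~2]{hognas}}]\label{fact}
Let $\nu_1$ be a probability measure on a locally compact, second countable Hausdorff topological semigroup, and suppose that its convolution powers are tight. Then $\frac1n\sum_{s=1}^n\nu_1^{*s}$ converges weakly to a probability measure $\nu$ with $\nu=\nu*\nu=\nu_1*\nu$. The support $\mathcal S$ of $\nu$ is a completely simple subsemigroup. It contains an idempotent $\iota$, the set $K=\iota\mathcal S\iota$ is a compact group with identity $\iota$, and
\[
\nu=\alpha*\omega_K*\beta
\]
for some probability measures $\alpha,\beta$ on $\mathcal S$.
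\end{fact}

\section{Theoretical foundations of long-horizon HAEs}

We first prove the main theorem, then the theorem on linear decoders, and then the two propositions.

\subsection{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

All decoders in this subsection take values in the unit ball. For a compact subgroup $K\subset G\times GL(D)$, define
\[
\cC(K,h,d)=\ell_*+\int_K\EE\Big[\|\Phi_{o_0}(g)-d(kh(o_0))\|^2+\lambda\|kh(o_0)\|^2\Big]\,d\omega_K(g,k).
\]
The integrand is continuous in $(g,k)$. For a compact model, let $K$ be generated by the support of the law of $(\g(a),\rho(a))$. Lemmas~\ref{lem:equi} and~\ref{lem:reduce} give
\begin{equation}\label{eq:compact}
\lim_N\cL_N^\lambda(\rho,h,d)=\cC(K,h,d).
\end{equation}
So $\Lambda(D)$ is well defined, and $\limsup_N\inf\cL^\lambda_N\le\Lambda(D)$. Appending an unused coordinate shows that $\Lambda$ is non-increasing.

\subsubsection*{Step 1: averages over a compact group are approached by compact models}

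\begin{lemma}\label{lem:realize}
Let $K$ be a compact subgroup of the multiplicative semigroup $G\times\RR^{r\times r}$ that projects onto $G$. Let its identity be $(e,I_0)$, where $I_0$ has rank $q$. Let $g',g''\in G$, let $B$ be an $n\times r$ matrix, let $d$ be $1$-Lipschitz on $\RR^n$, and let $\eta:O\to\RR^r$ be measurable. Then
\[
\ell_*+\int_K\EE\Big[\|\Phi_{o_0}(g'gg'')-d(Bk\eta(o_0))\|^2+\lambda\|Bk\eta(o_0)\|^2\Big]d\omega_K(g,k)\ \ge\ \Lambda(q).
\]
\end{lemma}

\begin{proof}
We may assume that $\eta$ is bounded. Indeed, replace it by $\eta\mathbf 1_{\|\eta\|\le c}$ and let $c\to\infty$. The first term converges by dominated convergence and the second by monotone convergence.

Choose $(g',k')$ and $(g'',k'')$ in $K$. By the two-sided invariance of $\omega_K$, we may take $g'=g''=e$ after replacing $B$ by $Bk'^{-1}$ and $\eta$ by $k''^{-1}\eta$. The inverses are taken in $K$. Now $\eta$ has values in the range of $I_0$, which we identify with $\RR^q$. On this range, $K$ is a compact subgroup of $G\times GL(q)$.

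Let $B_\epsilon=(B^\top B+\epsilon I)^{1/2}$ on $\RR^q$. The decoder $d'=d\circ BB_\epsilon^{-1}$ is $1$-Lipschitz. Replacing $(B,d)$ by $(B_\epsilon,d')$ leaves the predictions unchanged and increases the penalty by $O(\epsilon)$. Conjugate the matrix part of $K$ by $B_\epsilon$ and put $h=B_\epsilon\eta$. It remains to prove $\cC(K,h,d')\ge\Lambda(q)$.

A continuous surjection of compact metric spaces has a Borel section. So there is a measurable $\rho$ with $(\g(a),\rho(a))\in K$. Let $K'\subset K$ be generated by the support of the law of this pair, and let $K_0=\{k:(e,k)\in K\}$. The group $K'$ projects onto $G$, so $K$ is the product of $K'$ and the normal subgroup $\{e\}\times K_0$. Hence $\omega_K=\omega_{K'}*\omega_{\{e\}\times K_0}$, and
\[
\cC(K,h,d')=\int_{K_0}\cC(K',k_0h,d')\,d\omega_{K_0}(k_0).
\]
By \eqref{eq:compact}, each integrand is the limiting loss of the compact model $(\rho,k_0h,d')$. It is therefore at least $\Lambda(q)$.
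\end{proof}

\subsubsection*{Step 2: coordinates with a non-degenerate limit}

Consider any sequence of non-linear models of dimension $D$ with bounded $\cL_N^\lambda$, indexed by an infinite set of horizons. Write $z^N$ for the state $z_\tau$ of the $N$th model, and $g^N=\g(a_{1:\tau})$. The penalty makes $(z^N)$ tight. We pass to subsequences without changing notation.

Call a random vector $\zeta$ \emph{non-degenerate} if no non-zero linear functional vanishes on it almost surely. If $\zeta^N\Rightarrow\zeta$ with $\zeta$ non-degenerate, there is $c>0$ such that, for all non-zero matrices $B$ of a given size and all large $N$,
\begin{equation}\label{eq:smallball}
\PP(\|B\zeta^N\|>c\|B\|)\ge c,\qquad\PP(\|B\zeta\|>c\|B\|)\ge c .
\end{equation}
Otherwise a convergent sequence of counterexamples of unit norm would give $B\neq0$ with $B\zeta=0$ almost surely.

Let $r\ge0$ be the largest integer such that, along some subsequence, there are $r\times D$ matrices $S_N$ for which $\zeta^N=S_Nz^N$ converges in law to a non-degenerate vector $\zeta$. By \eqref{eq:smallball} for row vectors, such $S_N$ have independent rows for large $N$. Thus $r\le D$. Fix this subsequence. Maximality gives the following property.

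\begin{quote}
$(*)$ Let $B_N$ be matrices of a fixed size such that $B_Nz^N$ is tight along a subsequence. Then, along a further subsequence, $B_Nz^N-A\zeta^N\to0$ in probability for some fixed matrix $A$.
\end{quote}

It is enough to check $(*)$ for one row at a time. Pass to a joint limit $(\zeta,\xi)$ of $(\zeta^N,B_Nz^N)$. By maximality of $r$, it satisfies a non-trivial linear relation. The coefficient of $\xi$ is non-zero because $\zeta$ is non-degenerate. So $\xi=A\zeta$, which proves $(*)$.

Applying $(*)$ with $B_N=I$ gives a $D\times r$ matrix $L$ with $z^N-L\zeta^N\to0$ in probability. Fix a Polish topology on $O$ that generates its $\sigma$-algebra. By tightness and the Arzel\`a--Ascoli theorem, we may assume that
\[
(o_0,g^N,\zeta^N)\Rightarrow(o,g,\zeta),\qquad d_N\to d\ \text{ locally uniformly}.
\]
Here $o$ has the law of $o_0$, and $g$ is independent of $o$. By Lemma~\ref{lem:equi}, $g$ has law $\omega_G$.

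Using a partition of unity on $G$, we can approximate $\Phi$ in $\mathcal T$ by bounded continuous functions on $G\times O$. Since $g^N$ is independent of $o_0$, the error of this approximation at $(g^N,o_0)$ is small in $L^2$ uniformly in $N$. Hence the reconstruction term of Lemma~\ref{lem:reduce} passes to the limit. The penalty is lower semicontinuous, so
\begin{equation}\label{eq:liminf}
\liminf_N\cL_N^\lambda\ \ge\ \mathcal E(L,d):=\ell_*+\EE\big[\|\Phi_o(g)-d(L\zeta)\|^2+\lambda\|L\zeta\|^2\big].
\end{equation}

\subsubsection*{Step 3: the limit is stationary under a random matrix}

\begin{lemma}\label{lem:stationary}
There is a probability measure $\nu_1$ on $G\times\RR^{r\times r}$, whose first marginal is the law of $\g(a)$, such that
\begin{equation}\label{eq:stationary}
(o,\,g'g,\,A\zeta)\overset{\text{law}}{=}(o,g,\zeta)\qquad\text{for an independent }(g',A)\sim\nu_1 .
\end{equation}
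If $r=D$, then $\nu_1$ can be taken to be a subsequential limit of the laws of $(\g(a),S_N\rho_N(a)S_N^{-1})$.
\end{lemma}

\begin{proof}
Let $a$ be a fresh action and $\zeta^N_+=S_N\rho_N(a)z^N$. The laws of $\tau$ and $\tau+1$ are at total variation distance $1/N$. Therefore
\begin{equation}\label{eq:shift}
(o_0,\ \g(a)g^N,\ \zeta_+^N)\Rightarrow(o,g,\zeta).
\end{equation}

Suppose first that $r=D$. Then $S_N$ is invertible for large $N$. Put $A_N=S_N\rho_N(a)S_N^{-1}$, which is independent of $(o_0,g^N,\zeta^N)$. By \eqref{eq:smallball}, for every $u>0$,
\[
c\,\PP(\|A_N\|>u)\le\PP(\|\zeta^N_+\|>cu).
\]
So $(\g(a),A_N)$ is tight. By \eqref{eq:shift}, any subsequential limit satisfies \eqref{eq:stationary}.

For general $r$, let $Q_N(a)$ be the law of $(o_0,g^N,\zeta^N,S_N\rho_N(a)z^N)$ for a fixed action $a$. With $a\sim\mu$, this is a random probability measure on a Polish space. Its mean measures are tight by \eqref{eq:shift}, so the random measures themselves are tight. Pass to a limit $(\g(a),Q_N(a))\Rightarrow(g',Q)$.

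By the portmanteau theorem, each point $Q^0$ in the support of the law of $Q$ is the limit of a deterministic sequence $Q_{N_j}(a^{(j)})$ with $N_j\to\infty$. Apply $(*)$ to the matrices $S_{N_j}\rho_{N_j}(a^{(j)})$. It shows that $Q^0$ is the law of $(o,g,\zeta,A\zeta)$ for some matrix $A$. The map from $A$ to this law is continuous, and it is injective by non-degeneracy. Its inverse is therefore Borel, and we may write $A=A(Q)$.

Let $\nu_1$ be the law of $(g',A(Q))$. For bounded continuous $F$, the map
\[
(g',Q)\mapsto\int F(o,g'g,\zeta_+)\,dQ(o,g,\zeta,\zeta_+)
\]
is bounded and continuous. Taking expectations gives $\EE F(o_0,\g(a)g^N,\zeta_+^N)\to\EE F(o,g'g,A\zeta)$, with $(g',A)\sim\nu_1$ independent of $(o,g,\zeta)$. Comparing with \eqref{eq:shift} proves \eqref{eq:stationary}.
\end{proof}

\subsubsection*{Step 4: the lower bound}

By iteration, \eqref{eq:stationary} holds for each $\nu_1^{*s}$. Under this law, \eqref{eq:smallball} gives $c\,\PP(\|A\|>u)\le\PP(\|\zeta\|>cu)$. So the convolution powers are tight, and Fact~\ref{fact} applies to $G\times\RR^{r\times r}$. Let $\nu,\mathcal S,K,\alpha,\beta$ be as there. Write $\iota=(e,I_0)$, and let $q\le r$ be the rank of $I_0$.

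By Lemma~\ref{lem:equi}, the first marginal of $\nu$ is $\omega_G$. The set $\mathcal S$ therefore has dense projection in $G$. The compact set $K=\iota\mathcal S\iota$ has the same projection, so it projects onto $G$.

Equation \eqref{eq:stationary} passes to averages and weak limits, so it holds for $\nu=\alpha*\omega_K*\beta$. That is,
\[
(o,g,\zeta)\overset{\text{law}}{=}(o,\ g_\alpha g_Kg_\beta\,g,\ A_\alpha kA_\beta\,\zeta),
\]
where $(g_\alpha,A_\alpha)\sim\alpha$, $(g_K,k)\sim\omega_K$, $(g_\beta,A_\beta)\sim\beta$ and $(o,g,\zeta)$ are independent.

Realize $\zeta$ as $\eta(o,g,U)$, with $\eta$ measurable and $U$ an independent uniform variable. Condition on $g$, $U$, $(g_\alpha,A_\alpha)$ and $(g_\beta,A_\beta)$. This leaves the joint law of $o$ and $(g_K,k)$ unchanged. For any $D\times r$ matrix $L'$ and $1$-Lipschitz decoder $d'$, apply Lemma~\ref{lem:realize} with $g'=g_\alpha$, $g''=g_\beta g$, $B=L'A_\alpha$ and the map $A_\beta\eta(\cdot,g,U)$. Averaging gives
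\begin{equation}\label{eq:lower}
\mathcal E(L',d')\ \ge\ \Lambda(q)\ \ge\ \Lambda(D).
\end{equation}
Together with \eqref{eq:liminf}, this shows that every sequence with bounded loss has a subsequence whose lower limit is at least $\Lambda(D)$. Apply this to near-minimizers along horizons that realize $\liminf_N\inf\cL_N^\lambda$. This proves (i).

\subsubsection*{Step 5: orthogonality and the homomorphism}

Suppose that $\limsup\cL_N^\lambda<\Lambda(D-1)$. By \eqref{eq:liminf} and \eqref{eq:lower}, $\Lambda(q)<\Lambda(D-1)$. Hence $q=r=D$ and $I_0=I$. It follows that $\mathcal S=K$ and $\nu=\omega_K$. The identity $\nu_1*\nu=\nu$ then gives $\supp\nu_1\subset K$.

The projection $K_1$ of $K$ to $GL(D)$ is compact. After one fixed change of basis, absorbed into $S_N$, $\zeta$ and $L$, we have $K_1\subset O(D)$. The last assertion of Lemma~\ref{lem:stationary} proves (ii).

Let $K_0=\{k:(e,k)\in K\}$ and $\theta(g)=\{k:(g,k)\in K\}$. The projection $K/(\{e\}\times K_0)\to G$ is an isomorphism of compact groups. Hence $\theta$ is a continuous surjective homomorphism onto $K_1/K_0$. The function $(g,A)\mapsto\dist(A,\theta(g))$ is continuous and vanishes on $K$. This gives the convergence of the matrices in (iii).

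The law of $(o,g,\zeta)$ is stationary under $\omega_K$, and so it is $K$-invariant. Thus the support $M$ of the law of $\zeta$ is $K_1$-invariant. It spans $\RR^D$ by non-degeneracy. Since $(S_N^{-1}-L)\zeta^N\to0$ in probability, \eqref{eq:smallball} gives $S_N^{-1}\to L$. Hence $d_N\circ S_N^{-1}\to\tilde d=d\circ L$ locally uniformly.

Finally, suppose that $\cL_N^\lambda\to\Lambda(D)$. Define
\[
\bar d(z)=\int_{K_0}\tilde d(kz)\,d\omega_{K_0}(k),\qquad
\bar L=\Big(\int_{K_0}k^\top L^\top Lk\,d\omega_{K_0}(k)\Big)^{1/2}.
\]
Jensen's inequality gives $\|\bar d(z)-\bar d(z')\|\le\|\bar L(z-z')\|$. So $\bar d=d'\circ\bar L$, where $d'=\bar d\circ\bar L^{+}$ is $1$-Lipschitz and $\bar L^+$ is the pseudoinverse. The law of $(o,g,\zeta)$ is unchanged when $K_0$ acts on $\zeta$ alone. Therefore $\EE\|\bar L\zeta\|^2=\EE\|L\zeta\|^2$, and
\[
\Lambda(D)\ \ge\ \mathcal E(L,d)=\mathcal E(\bar L,d')+\EE\|\tilde d(\zeta)-\bar d(\zeta)\|^2\ \ge\ \Lambda(D)+\EE\|\tilde d(\zeta)-\bar d(\zeta)\|^2 .
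\]
The two inequalities are \eqref{eq:liminf} and \eqref{eq:lower}. By continuity, $\tilde d=\bar d$ on $M$, and $\bar d$ is $K_0$-invariant. If $\tilde d$ is injective on $M$, each element of $K_0$ fixes the spanning set $M$ pointwise and is the identity. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\subsubsection*{Step 1: the value of an invariant subspace}

Let $Z\subset\cF$ be finite-dimensional and invariant, and put $\Phi^Z_o=\Pi_Z\Phi_o$. Then $\Phi^Z\in\mathcal T$, and the model \eqref{eq:model} has predictor $p_Z=\Phi^Z\circ\g$. As $\Pi_Z$ commutes with $R$, we have $\|\Phi^Z\|^2=\tr(\Pi_Z\Gamma)$. By Lemma~\ref{lem:reduce} and \eqref{eq:norms}, the loss of this model tends to $\ell_0-\tr(\Pi_Z\Gamma)$. Taking $Z$ to be the sum of the blocks of an optimal set in \eqref{eq:knapsack} gives $\limsup_N\inf\cL_N\le\ell_0-v(D)$.

We also have
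\begin{equation}\label{eq:kyfan}
\tr(\Pi_Z\Gamma)\le v(\dim Z).
\end{equation}
Indeed, $Z$ is the sum of its intersections with the isotypic components of $\cF$, and $\Gamma$ preserves each component. In a component whose real irreducible type has dimension $n$, the intersection has dimension $kn$ for an integer $k$. The eigenvalues of $\Gamma$ on that component come in blocks of size $n$. By Ky Fan's inequality, the trace on the intersection is at most the total value of the best $k$ blocks of the component. Summing over components proves \eqref{eq:kyfan}.

\subsubsection*{Step 2: a weak limit on the group}

Let $p_N$ be the predictors of linear models of dimension $D$ with bounded loss. Then $\|p_N\|_N$ is bounded. The space $\mathcal T$ is separable and dense in $L^2(G\times O;\RR^m)$. By a diagonal argument, \eqref{eq:norms} and the Riesz theorem, there are a subsequence, a function $\hat\Phi\in L^2(G\times O;\RR^m)$ and a number $\sigma\ge\|\hat\Phi\|^2$ such that
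\begin{equation}\label{eq:weak}
\|p_N\|_N^2\to\sigma,\qquad\langle p_N,\Xi\circ\g\rangle_N\to\langle\hat\Phi,\Xi\rangle\quad\text{for all }\Xi\in\mathcal T .
\end{equation}
Define the Hankel operator
\[
\cH:L^2(G\times O)\to\cF,\qquad\cH\chi=\int_G\EE\big[\chi(g,o_0)\,R_g\hat\Phi_{o_0}\big]\,dg .
\]

\begin{lemma}[Random cut]\label{lem:cut}
The operator $\cH$ has rank at most $D$.
\end{lemma}

\begin{proof}
Let $\chi(g,o)=\phi(g)\eta(o)$ with $\phi\in C(G)$ and $\eta\in L^2(O)$, and let $\psi\in C(G;\RR^m)$. A change of variables gives
\begin{equation}\label{eq:hankel}
\langle\cH\chi,\psi\rangle=\langle\hat\Phi,\Xi\rangle,\qquad\text{where }\ \Xi_o(k)=\eta(o)\int_G\phi(g)\,\psi(kg^{-1})\,dg .
\end{equation}
Note that $\Xi\in\mathcal T$.

Let $n=\lfloor\sqrt N\rfloor$. Let $u,u'$ be independent words of i.i.d.\ actions, with lengths uniform on $\{1,\dots,n\}$ and $\{1,\dots,N-n\}$ respectively. The word $uu'$ performs $u$ first. Set
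\[
\mathcal B_N(\chi,\psi)=\EE\big[\chi(\g(u),o_0)\,\langle p_N(uu',o_0),\psi(\g(u'))\rangle\big].
\]
By independence,
\[
\mathcal B_N(\chi,\psi)=\Big\langle\EE\big[\chi(\g(u),o_0)\,\rho_N(u)h_N(o_0)\big],\ \EE\big[\rho_N(u')^\top d_N^\top\psi(\g(u'))\big]\Big\rangle_{\RR^D}.
\]
So every matrix $(\mathcal B_N(\chi_i,\psi_j))_{i,j\le D+1}$ has determinant zero. It suffices to prove that $\mathcal B_N(\chi,\psi)\to\langle\cH\chi,\psi\rangle$. The same determinants then vanish for $\cH$, on test functions that span dense subspaces.

On one infinite action sequence, put $g_t=\g(a_{1:t})$. For $s\le n$ and $t\le N$, define
\[
c_{s,t}=\EE\big[\eta(o_0)\,\phi(g_s)\,\langle p_N(a_{1:t},o_0),\psi(g_tg_s^{-1})\rangle\big].
\]
Then
\[
\mathcal B_N(\chi,\psi)=\frac1{n(N-n)}\sum_{s=1}^n\ \sum_{t=s+1}^{s+N-n}c_{s,t}.
\]
Since $\|p_N\|_N$ is bounded, $\sum_{t\le N}c_{s,t}^2=O(N)$ uniformly in $s$. By Cauchy--Schwarz, each inner sum is $O(N)$, and restoring its $n$ missing values of $t$ changes it by $O(\sqrt{nN})=o(N)$. Hence
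\[
\mathcal B_N(\chi,\psi)=\EE\Big\langle p_N(a_{1:\tau},o_0),\ \eta(o_0)\,\frac1n\sum_{s=1}^n\phi(g_s)\psi(g_\tau g_s^{-1})\Big\rangle+o(1).
\]
The functions $g\mapsto\phi(g)\psi(kg^{-1})$, for $k\in G$, form a compact subset of $C(G;\RR^m)$. By Lemma~\ref{lem:equi},
\[
\sup_{k\in G}\Big\|\frac1n\sum_{s=1}^n\phi(g_s)\psi(kg_s^{-1})-\int_G\phi(g)\psi(kg^{-1})\,dg\Big\|\to0
\]
almost surely. This supremum is bounded, so it also tends to zero in $L^2$. It is independent of $o_0$. Cauchy--Schwarz now gives $\mathcal B_N(\chi,\psi)=\langle p_N,\Xi\circ\g\rangle_N+o(1)$. We conclude by \eqref{eq:weak} and \eqref{eq:hankel}.
\end{proof}

\subsubsection*{Step 3: the optimal loss and convergence of predictions}

Let $Z$ be the range of $\cH$. It is invariant because Haar measure is invariant, and $\dim Z\le D$ by Lemma~\ref{lem:cut}. Testing against a countable basis of $Z^\perp$ shows that $R_g\hat\Phi_o\in Z$ for almost every $(g,o)$. By invariance, $\hat\Phi_o\in Z$ for almost every $o$. Lemma~\ref{lem:reduce} and \eqref{eq:weak} give
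\[
\lim_N\cL_N=\ell_0-2\langle\Phi,\hat\Phi\rangle+\sigma
=\ell_0-\tr(\Pi_Z\Gamma)+\|\Phi^Z-\hat\Phi\|^2+\big(\sigma-\|\hat\Phi\|^2\big).
\]
By \eqref{eq:kyfan}, this is at least $\ell_0-v(D)$. The argument can be started from any subsequence, so (i) follows.

For an asymptotically optimal sequence we have equality. Thus $\tr(\Pi_Z\Gamma)=v(D)$, $\hat\Phi=\Phi^Z$ and $\sigma=\|\Phi^Z\|^2$. Expanding the square and using \eqref{eq:weak} gives
\begin{equation}\label{eq:strong}
\delta_N:=\|p_N-p_Z\|_N\to0 .
\end{equation}
Moreover, $\Pi_Z\Gamma\Pi_Z=\cH\cH^*$ is positive definite on $Z$.

\subsubsection*{Step 4: convergence of the model}

This step is a perturbative form of the realization argument of \citet{ho}. If $Z=\{0\}$ there is nothing to prove in (ii). Otherwise let $n=\lfloor N/3\rfloor$, and let $u,u'$ be independent random words with lengths uniform on $\{1,\dots,n\}$. Put
\[
\xi=\rho_Z(u)h_Z(o_0),\quad\xi_N=\rho_N(u)h_N(o_0),\quad B=d_Z\rho_Z(u'),\quad B_N=d_N\rho_N(u').
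\]
By Lemma~\ref{lem:equi}, the operators $X_N=\EE\,\xi\xi^\top$ and $Y_N=\EE\,B^\top B$ on $Z$ converge to $\Pi_Z\Gamma\Pi_Z$ and to the identity, respectively. The second limit uses $\int\|d_ZR_g\psi\|^2dg=\|\psi\|^2$. So their inverses are bounded for large $N$. Define
\[
S_N=Y_N^{-1}\,\EE[B^\top B_N],\qquad J_N=\EE[\xi_N\xi^\top]\,X_N^{-1},\qquad\Delta_N=p_N-p_Z .
\]
For every fixed word $x$ and observation $o$, independence gives
\begin{align*}
S_N\rho_N(x)J_N-\rho_Z(x)&=Y_N^{-1}\,\EE\big[B^\top\Delta_N(uxu',o_0)\,\xi^\top\big]\,X_N^{-1},\\
S_Nh_N(o)-h_Z(o)&=Y_N^{-1}\,\EE\big[B^\top\Delta_N(u',o)\big],\\
d_NJ_N-d_Z&=\EE\big[\Delta_N(u,o_0)\,\xi^\top\big]\,X_N^{-1}.
\end{align*}
Now let $x$ be an independent random word of any fixed length $t\le n$. The laws of $uxu'$, $u$ and $u'$ are each at most $N/n$ times the law of $a_{1:\tau}$. Also, $B$ is uniformly bounded and $\xi$ is bounded in $L^2$. By Cauchy--Schwarz and \eqref{eq:strong}, all three left sides are $O(\delta_N)$ in $L^2$, uniformly in $t$. This proves (ii).

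If $v(D)>v(D-1)$, then \eqref{eq:kyfan} forces $\dim Z=D$. The case $t=0$ gives $S_NJ_N\to I$. So $S_N$ is invertible for large $N$, and we may replace $J_N$ by $S_N^{-1}=J_N(S_NJ_N)^{-1}$. For $N\ge8$, a word of length at most $N$ consists of four independent words of length at most $n$. If four independent random matrices are each within $\delta$ of an orthogonal one in $L^2$ operator norm, their product is within $(1+\delta)^4-1$ of the product of the orthogonal ones. This proves (iii).

\subsubsection*{Step 5: the equivariant feature}

For $\psi\in Z$, define
\[
U\psi=\sum_{i=1}^m\int_G\psi_i(g)\,g^{-1}\bar y_{c,i}\,dg\ \in H_c .
\]
A change of variables gives $UR_k\psi=k\,U\psi$ for $k\in G$. Define $f_Z$, using a basis of $Z$, by $\langle f_Z(w),\psi\rangle=(U\psi)(w)$. By \eqref{eq:rigid},
\[
\langle f_Z(w_t),\psi\rangle=\big(UR_{\g(a_t)}^{-1}\psi\big)(w_{t-1})=\langle R_{\g(a_t)}f_Z(w_{t-1}),\psi\rangle .
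\]
Finally, $\EE[(U\psi)(w_0)\mid o_0]=\langle\Phi_{o_0},\psi\rangle=\langle h_Z(o_0),\psi\rangle$. This proves (iv). \qed

\subsection{Proofs of the propositions}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The lower bound follows from Lemma~\ref{lem:reduce}(b). As $D\to\infty$, the value $v(D)$ increases to $\sum_jn_js_j=\tr\Gamma=\ell_0-\ell_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Here $G=SO(3)$, $\Phi_w(g)=gw/\sqrt3$ and $\ell_*=0$. On the nine-dimensional space of functions $g\mapsto gB$, with $B\in\RR^{3\times3}$, the operator $\Gamma$ is $1/9$ times the identity. It vanishes on the orthogonal complement. This space consists of three copies of the standard representation, which gives $v(D)$.

Let $\mathrm{Rot}(q)$ be the rotation of a unit quaternion $q$. Then
\[
\|\mathrm{Rot}(q)-\mathrm{Rot}(q')\|_F^2=8\big(1-\langle q,q'\rangle^2\big)\le8\|q-q'\|^2 .
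\]
Choose measurably a quaternion $q(w)$ for each rotation $w$, and let $c=\sqrt{8/3}$. Take $h(w)=c\,q(w)$, and let $\rho(a)$ be left multiplication by $q(a)$. The map $z\mapsto\mathrm{Rot}(z/c)/\sqrt3$ is $1$-Lipschitz on the sphere of radius $c$. Extend it by Kirszbraun's theorem and project on the unit ball to obtain a decoder. This compact model predicts exactly, so $\Lambda(4)\le8\lambda/3<2/3$.

Now let $K\subset SO(3)\times GL(D)$ be a compact subgroup projecting onto $SO(3)$. Suppose that $D=3$, or that $D=4$ and the projection is injective. The kernel of $\mathrm{Lie}(K)\to\mathfrak{so}(3)$ has a complementary ideal, so the covering $SU(2)\to SO(3)$ lifts to a homomorphism into $K$. The real irreducible representations of $SU(2)$ of dimension at most four have dimensions $1$, $3$ and $4$, and the last does not factor through $SO(3)$. In both cases, therefore, $\RR^D$ is a sum of trivial representations and at most one standard representation.

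It follows that each $z\in\RR^D$ is fixed by a circle subgroup of $K$ that projects onto a circle in $SO(3)$. A uniform rotation about a fixed axis has mean a projection of rank one, and variance $2$ in Frobenius norm. By right invariance of $\omega_K$, for all $w$, $z$ and $d$,
\[
\int_K\big\|gw/\sqrt3-d(kz)\big\|_F^2\,d\omega_K(g,k)\ \ge\ 2/3 .
\]
For $D=3$, equation \eqref{eq:compact} gives $\Lambda(3)\ge2/3$.

For $D=4$, suppose that Theorem~\ref{thm:nonlinear}(iii) holds with $K_0$ trivial, and let $K$ be the graph of $\theta$. By \eqref{eq:shift}, the limit $(o,g,\zeta)$ is stationary under $(\g(a),\theta(\g(a)))$. By Lemma~\ref{lem:equi} it is then $K$-invariant. The last display and \eqref{eq:liminf} give $\Lambda(4)\ge2/3$, a contradiction.

(b) Here $H_c$ is spanned by $1$ and $w^{(1)}$, the group is $\{\pm1\}$, and $\Phi_w(g)=(\epsilon gw^{(1)},0)$. There is a single block, the sign representation, with value $\epsilon^2$. Theorem~\ref{thm:linear}(iii) gives the first claim.

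For the second claim, the loss is the Bayes loss plus the squared distance to the Bayes predictor. The Bayes predictor is within $O(\epsilon)$ of $(0,2^{-t}w_0^{(2)})$, which a one-dimensional model realizes. So near-optimal predictors $p$ converge to $(0,2^{-t}w_0^{(2)})$ for $t=1,2$, at each of the finitely many values of $(a_{1:t},w_0)$. Since $p(a_{1:2},w_0)=\rho(a_2)\,p(a_1,w_0)$, we get $\rho(a)\to1/2$.

(c) Take $h\equiv(1,0)^\top$ and $\rho(a)=\left(\begin{smallmatrix}1&0\\a&0\end{smallmatrix}\right)$. Let $d$ read the second coordinate, clipped to $[-1,1]$ in the non-linear case. Then $z_t=(1,a_t)^\top$, which gives the first claim.

For a compact model, let $K$ be generated by $\rho(1)$ and $\rho(-1)$. Apply Lemma~\ref{lem:equi} to $\rho(a_{1:t-1})$. Together with left invariance of $\omega_K$, it gives
\[
\lim_N\cL_N=\int_K\EE\big(a-d(\rho(a)kh(o_0))\big)^2d\omega_K(k)=\int_K\EE\big(a-d(kh(o_0))\big)^2d\omega_K(k)\ \ge\ 1,
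\]
because $a$ is a uniform sign independent of $o_0$.
\end{proof}

\end{document}
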